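# On the Coincidence of Zero-Norm and One-Norm Solutions: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klement and Martinetz gave a necessary condition for one-norm minimisation to return a separating hyperplane with the least number of features. Here, we derive their condition from the fact that $k$ homogeneous linear equations in $k+1$ unknowns have a non-zero solution. That solution is never computed, and no linear programming theory is used. One argument covers both the L1-SVM and the Support Feature Machine. As a by-product, we show that the condition is also sufficient.

**Keywords:** Support feature machine, L1-SVM, feature selection, one-norm minimisation, sparse recovery.

## 1 Introduction

In many classification tasks, a few of the measured features suffice to separate the classes. Finding a smallest such set means minimising the zero-norm of a weight vector, which is hard. The method of Weston et al. [8] and the Support Feature Machine (SFM) [4] therefore both begin by minimising the one-norm. The main theorem of Klement and Martinetz [5, Theorem 1] gives an inequality that must hold if this first step already reaches the least number of features. Their proof uses the theory of basic solutions and then solves for all perturbations that preserve the active constraints.

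Conditions of this type are well known in sparse recovery. Fuchs [2] showed that a certain certificate vector guarantees a unique one-norm minimiser under equality constraints. Proofs that such a certificate is also necessary were given by Plumbley [7], Zhang et al. [9] and Gilbert [3]. Inequality constraints are treated by Zhao and Xu [10] and by Mousavi and Shen [6]. These results are more general than the theorem of [5], but they rest on duality or convex analysis. We show that for the theorem of [5] it is enough to count equations.

We first recall the two optimisation problems and the assumptions of [5]. Then, we prove the theorem and its converse. Finally, we compare the proof with the earlier ones.

## 2 Feature Selection by Zero-Norm and One-Norm Minimisation

Given data points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$, put $z_i=y_ix_i$. Let $Z$ be the matrix with columns $z_i$, and let $\bar z$ be their mean. In Weston's approach, a weight vector $w$ is *feasible* if

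$$Z^{\mathrm T}w\ge \mathbf 1 , \tag{1}$$

and in the SFM it is feasible if

$$Z^{\mathrm T}w\ge \mathbf 0\quad\text{and}\quad \bar z^{\mathrm T}w=1 . \tag{2}$$

Fix either system and assume that it has a solution. Let $k$ be the least number of non-zero entries of a feasible vector, and let $\Omega$ be the set of feasible vectors attaining this number. We compare

- $w_0$, a vector of least one-norm in $\Omega$, and
- $w_1$, a vector of least one-norm among all feasible vectors.

## 3 Optimality of the One-Norm Solution

### 3.1 Preliminaries

We keep the notation of [5]. After reordering the features and changing their signs, the first $k$ entries of $w_0$ are positive and the others are zero. The columns of

$$\hat Z=\begin{pmatrix}\hat Z_1\\ \hat Z_2\end{pmatrix},\qquad \hat Z_1\in\mathbb R^{k\times k^*},\quad \hat Z_2\in\mathbb R^{(d-k)\times k^*},$$

are the normal vectors of the $k^*$ constraints that are active at $w_0$, i.e. hold with equality. For the SFM, $\bar z$ is one of these columns.

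If $\hat Z^{\mathrm T}h=\mathbf 0$ and $h$ is short enough, then $w_0+h$ is feasible and its first $k$ entries are positive. Indeed, the active constraints keep their values, and finitely many strict inequalities survive a short step. We call such an $h$ *small*.

As in [5], degenerate data are excluded throughout. We need only two parts of that assumption:

1. The minimiser $w_1$ is unique.
2. The point $w_0$ is non-degenerate, i.e. $k^*\le k$.

Non-degeneracy is a premise of Lemma 1 in [5], where the data are random and degenerate cases are dismissed as having probability zero. For completeness, we check that the second assumption excludes only such cases.

**Lemma 1.** *For all $Z$ outside a set of measure zero, $k^*\le k$.*

*Proof.* Let $k^*>k$. In case (2), $w_0$ is orthogonal to $k$ of the $z_i$, so a $k\times k$ submatrix of $Z$ is singular. In case (1), $w_0^{\mathrm T}z_i=1$ for $k+1$ of the $z_i$, so a $k\times(k+1)$ submatrix of $Z$ with a row of ones appended is singular. Thus one of finitely many determinants vanishes. Each is a non-zero polynomial in the entries of $Z$, so its zero set has measure zero. □

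### 3.2 Optimality Condition

**Theorem 1 (Klement and Martinetz [5]).** *For both (1) and (2), if $w_1=w_0$, then the vector*

$$\alpha=\hat Z_2\hat Z_1^{\mathrm T}\big(\hat Z_1\hat Z_1^{\mathrm T}\big)^{-1}\mathbf 1$$

*is well defined and $\|\alpha\|_\infty<1$.*

*Proof.* If the rows of $\hat Z_1$ were dependent, some $h\ne\mathbf 0$ supported on $\{1,\dots,k\}$ would satisfy $\hat Z^{\mathrm T}h=\mathbf 0$. Scaled to be small with $\sum_i h_i\le0$, it would give a second minimiser $w_0+h$. So the inverse exists, and

$$g=\begin{pmatrix}\mathbf 1\\ \alpha\end{pmatrix}=\hat Z\,\hat Z_1^{\mathrm T}\big(\hat Z_1\hat Z_1^{\mathrm T}\big)^{-1}\mathbf 1$$

is a linear combination of the columns of $\hat Z$.

Suppose that $|g_j|\ge1$ for some $j>k$. The system $\hat Z^{\mathrm T}h=\mathbf 0$ has at most $k$ equations, so it has a solution $h\neq\mathbf 0$ supported on the $k+1$ coordinates $1,\dots,k,j$. Scale $h$ to be small with $g_jh_j\ge0$. Then

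$$\|w_0+h\|_1\;\le\;g^{\mathrm T}(w_0+h)\;=\;g^{\mathrm T}w_0\;=\;\|w_0\|_1 . \tag{3}$$

The inequality holds because the first $k$ terms of the two sums agree and $|h_j|\le g_jh_j$. The next step holds because $h$ is orthogonal to the columns of $\hat Z$, and hence to $g$. So $w_0+h$ is a second minimiser, a contradiction. □

This completes the proof of the theorem of [5]. The converse is not proved there. It follows by comparing $g^{\mathrm T}w$ with $\|w\|_1$ in the opposite direction.

**Theorem 2.** *If $\alpha$ is well defined and $\|\alpha\|_\infty<1$, then $w_1=w_0$.*

*Proof.* The matrix $\hat Z_1$ has rank $k$ and at most $k$ columns, so it is invertible. Hence some $u$ supported on $\{1,\dots,k\}$ satisfies $\hat Z^{\mathrm T}u=\hat Z^{\mathrm T}w_1$. With $g$ as above, this gives $g^{\mathrm T}u=g^{\mathrm T}w_1$.

Like $w_1$, the vector $u$ satisfies every constraint that is active at $w_0$. So for sufficiently small $t>0$, the vector $w=(1-t)w_0+tu$ is feasible, with its first $k$ entries positive and the others zero. Thus $w\in\Omega$, and

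$$g^{\mathrm T}w=\|w\|_1\ge\|w_0\|_1=g^{\mathrm T}w_0 .$$

It follows that $g^{\mathrm T}u\ge g^{\mathrm T}w_0$. Since $\|g\|_\infty=1$, we obtain

$$\|w_0\|_1=g^{\mathrm T}w_0\le g^{\mathrm T}u=g^{\mathrm T}w_1\le\|w_1\|_1 .$$

By uniqueness, $w_1=w_0$. □

Non-degeneracy cannot be dropped from Theorem 1, even if all square submatrices of $Z$ are invertible. Consider (1) with $z_1=(1,4)^{\mathrm T}$ and $z_2=(1,-1)^{\mathrm T}$. As $z_1+4z_2=(5,0)^{\mathrm T}$, every feasible vector has first entry at least $1$. So $w_0=(1,0)^{\mathrm T}$ is the unique one-norm minimiser. However, $k^*=2>k=1$ and $\alpha=3/2$.

### 3.3 Arguments for the Simplicity of the Proof

We know of three earlier routes to Theorem 1. Each needs steps that are absent above.

1. **The original proof [5]** first obtains $k^*=k$ from the existence of basic optimal solutions. It then expands the one-norm of a general perturbation, solves normal equations to express one block of the perturbation by the other, substitutes, and decides when the resulting inequality holds in all directions. The SFM requires a further adaptation.
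2. **The simplex method** has positive reduced costs for all non-basic variables at a unique non-degenerate optimum [1, Exercise 3.6]. Besides proving this fact, one has to pass to standard form with split and slack variables, identify a basis for $w_0$, and invert it to find $1\pm\alpha_i$ among the reduced costs.
3. **The uniqueness criteria** [3,6,7,9,10] produce a certificate by duality or subdifferential calculus. One must then show that $\hat Z_1$ is square and invertible in order to identify this certificate with $g$.

The ingredients of our proof are old. The vector $g$ is the least-squares certificate of Fuchs [2], and the last display in the proof of Theorem 2 is its usual application. The opening rank argument appears in [7,9]. Moving along a linear dependence is the familiar step in the proof of Carathéodory's theorem. Our $h$ is one of the perturbations considered in [5], and it is also an edge direction of the simplex method.

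The saving comes from using $g$ as an *upper* bound for the one-norm when the condition fails. Since $g^{\mathrm T}w$ is constant along every solution of $\hat Z^{\mathrm T}h=\mathbf 0$, the entries of $h$ are never needed. Its existence follows by counting, and the whole calculation is line (3).

## 4 Conclusions

The coincidence condition of Klement and Martinetz follows from a count of equations and one inequality. The proof of Theorem 1 uses neither the right-hand sides of the constraints nor the distinction between equations and active inequalities. This explains why the SFM and Weston's approach lead to the same formula. Under the assumptions of [5] the condition is also sufficient, so it characterises the datasets for which a single one-norm minimisation finds the least number of features.
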